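# On-Line Learning Past Local Minima: Natural Gradient with a (log t)²/t² Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher efficiency of on-line natural gradient learning is a local property, which a spurious minimum of the loss can destroy. We treat identifiable smooth models of fixed dimension, with nonsingular Fisher information, suitable moment bounds and a realizable teacher. We construct a rule that stores only its current estimate and the time, and whose error covariance is $G^{-1}/t+O((\log t)^2/t^2)$ from every initial value, uniformly on compact sets of teachers. On average, only $O((\log t)^2)$ of its first $t$ steps differ from the natural gradient step. We then study update functions that are bounded in mean square and have Lipschitz constant at most $\Lambda t^\gamma$. If the loss has a trap, the bound and $\Lambda$ are large, and $0\le\gamma<1/3$, the best worst-case relative excess risk has exact order $1/(\Lambda t^\gamma)$ in the sense of the upper limit.

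## 1 Introduction

Amari [1997] asked whether a learner that computes each estimate from the previous estimate and one new example can match batch learning. His Theorem 1 states that the natural gradient with learning constant $1/t$ has error covariance $V_t\approx G^{-1}/t$, where $G$ is the Fisher information. The derivation presupposes convergence to the teacher (Amari [1998]; see Martens [2020]), and it gives no remainder. Related recursions were studied by Sakrison [1965] and Nevel'son and Has'minskii [1973].

These two limitations have been treated separately. For strongly convex losses, Li et al. [2022] obtain a relative remainder of order about $t^{-1/2}$, without needing a correct parametric model. For losses with several minima, the closest work is Fabian [1978]. He obtains first-order efficiency under weak smoothness conditions by guiding the recursion with a second, consistent estimator. Gelfand and Mitter [1991] escape local minima by adding noise, which makes convergence very slow. Gerber and Heine [2018] reach the rate $t^{-1/2}$ up to a logarithm by storing a population of particles; see also Gerber and Douc [2020].

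We first remove both limitations together, without enlarging the state. Under conditions (A1) and (A2) below, a rare modification of the natural gradient gives

$$V_t=\frac1tG^{-1}+O\!\left(\frac{(\log t)^2}{t^2}\right)$$

from every initial value, whatever local minima the loss has. No batch estimator improves on the Cramér–Rao risk by more than $O(t^{-2})$ throughout a fixed ball. Learning on-line from an arbitrary start therefore costs at most $O((\log t)^2)$ examples out of $t$. We know of no published remainder of this order for a globally convergent rule with fixed memory in such models.

We then ask how sharply the rule must vary with the estimate. For Lipschitz constants growing like $t^\gamma$ with $\gamma<1/3$, we give matching upper and lower bounds when the loss has a trap. We finally apply the results to multilayer perceptrons. All results are asymptotic in fixed dimension. The constants can be very large, and no computational efficiency is claimed.

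## 2 On-line rules and the natural gradient

Let $\{P_w:w\in\Theta\}$ be a known model, with $\Theta\subset\mathbb R^n$ open. The examples $x_1,x_2,\dots$ are independent with law $P_\theta$, where $\theta\in\Theta$ is the teacher. Let $p(x;w)$ be the density with respect to a fixed measure, and let $l=-\log p$. We assume the following throughout.

**(A1)** The densities are positive, $w\mapsto P_w$ is one-to-one, and $G(w)=\mathrm E_w[\nabla l\,\nabla l']$ is nonsingular.

**(A2)** The loss $l$ is $C^\infty$ in $w$. For each compact $K\subset\Theta$ and each $k\ge0$, every moment of $\sup_{w\in K}|\nabla^kl(x;w)|$ is bounded over $\theta\in K$. For $k=1$, some exponential moment is also bounded.

By Taylor's formula and Fubini's theorem, (A2) permits differentiation under the integral sign. In particular, $G$ is smooth, and so is $\theta\mapsto\mathrm E_\theta f$ for any statistic $f$ with locally bounded second moment.

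An *on-line rule* is a recursion in $\mathbb R^n$,

$$w_t=w_{t-1}+\frac1t\psi_t(x_t,w_{t-1}),\qquad t=1,2,\dots,\tag{1}$$

with deterministic functions $\psi_t$. We write $\delta_t=w_t-\theta$ and $V_t=\mathrm E_\theta[\delta_t\delta_t']$. Arbitrary measurable $\psi_t$ could pack the past into the digits of $w_t$, so we shall control their size and slope in the norm

$$\|f\|_K=\sup_{\theta\in K}(\mathrm E_\theta|f|^2)^{1/2}.$$

Natural gradient learning uses $\psi_t=\varphi$, where $\varphi(x,w)=-G^{-1}(w)\nabla l(x;w)$. For compact $K\subset\Theta$, choose $r_K\in(0,1]$ so that the closed $r_K$-neighborhood $K'$ of $K$ lies in $\Theta$. Uniformly for $\theta\in K$ and $|\delta|\le r_K$, we have

$$\mathrm E_\theta\varphi(x,\theta+\delta)=-\delta+Q_\theta(\delta)+O(|\delta|^3),\tag{2}$$

$$\mathrm E_\theta[\varphi\varphi'(x,\theta+\delta)]=G^{-1}(\theta)+N_\theta(\delta)+O(|\delta|^2),\tag{3}$$

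where $Q_\theta$ is quadratic and $N_\theta$ is linear. We take $r_K$ so small that the right side of (2) is within $|\delta|/4$ of $-\delta$.

## 3 Moving fronts in the parameter space

The mean of one step depends linearly on $P_\theta$, whereas the desired displacement $\theta-w$ generally does not. A thin moving front supplies the missing nonlinearity. If the mean step inside the front exceeds the speed of the front, the estimate is carried along. Otherwise the front passes and disturbs only a few steps. A front thus acts as a threshold unit.

Transport of this kind is familiar from travelling-potential ratchets (Reimann [2002]), and oscillating fields serve a similar purpose in extremum seeking (Dürr et al. [2013]). Using the clock to compensate for small memory goes back to Cover [1969]. Our first lemma expresses $\theta-w$ by threshold units, following the Stone–Weierstrass argument of Hornik et al. [1989].

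**Lemma 1.** Let $S\subset\Theta$ be compact and $\eta>0$. There exist $\beta\in(0,1/2)$, nonzero vectors $e_1,\dots,e_I$, a smooth field $e_0$ on $\mathbb R^n$ vanishing on $S$, and bounded functions $g_i(x,w)$ with the following properties. Each $g_i$ is Lipschitz in $w\in\mathbb R^n$ uniformly in $x$, and $\mathrm E_wg_i(x,w)=0$ for $w\in S$. For $\theta\in S$ and $w\in\mathbb R^n$, put $u_i(w)=\mathrm E_\theta g_i(x,w)$. Then

$$\Big|e_0(w)+\sum_{i=1}^I\kappa_ie_i-(\theta-w)\Big|\le3\eta\tag{4}$$

for all *admissible* weights, meaning that $\kappa_i\in[0,1]$, $\kappa_i=1$ if $u_i(w)\ge1+\beta$, and $\kappa_i=0$ if $u_i(w)\le1-\beta$.

*Proof.* Take smooth cutoffs $\zeta,\zeta_1:\mathbb R^n\to[0,1]$, compactly supported in $\Theta$, with $\zeta=1$ on $S$ and $\zeta_1=1$ on $\operatorname{supp}\zeta$. The functions $w\mapsto\exp(\mathrm E_wf)$, with $f$ bounded, span an algebra containing the constants. It separates points by (A1). Hence there are finitely many bounded $f_p$ and nonzero vectors $c_p$ such that

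$$M(w)=\sum_pc_p\exp\mu_p(w),\qquad \mu_p(w)=\zeta_1(w)\mathrm E_wf_p,$$

satisfies $|M(w)-w|\le\eta$ on $\operatorname{supp}\zeta$. Here $\mu_p=0$ outside $\Theta$. Put $e_0(w)=(1-\zeta(w))(M(w)-w)$. Then

$$e_0(w)+M(\theta)-M(w)-(\theta-w)=(M(\theta)-\theta)-\zeta(w)(M(w)-w),$$

which has norm at most $2\eta$.

Let $\Phi$ be an increasing diffeomorphism of $\mathbb R$ that equals $\exp$ on an interval containing the ranges of all $\mu_p$. Put $J_p=\Phi(\mu_p(\theta))-\Phi(\mu_p(w))$. Choose $\tau>0$ with $2\tau\sum|c_p|\le\eta$, and $k_0$ with $k_0\tau\ge\sup|J_p|$. For integers $0<|k|\le k_0$, define

$$g_{pk}(x,w)=\frac{f_p(x)-\mu_p(w)}{\Phi^{-1}(\Phi(\mu_p(w))+k\tau)-\mu_p(w)},\qquad e_{pk}=\tau\operatorname{sgn}(k)c_p.$$

The denominator has the sign of $k$ and is bounded away from zero. So $g_{pk}$ is bounded, Lipschitz, and centered on $S$.

We have $u_{pk}>1$ exactly when $\operatorname{sgn}(k)J_p>|k|\tau$. Thus $\tau\sum_k\operatorname{sgn}(k)1\{u_{pk}>1\}$ is within $\tau$ of $J_p$. For small $\beta$, the inequality $|u_{pk}-1|<\beta$ implies $|J_p-k\tau|<\tau/2$, which holds for at most one $k$. Admissible weights therefore satisfy $|\tau\sum_k\operatorname{sgn}(k)\kappa_{pk}-J_p|\le2\tau$. Since $\sum c_pJ_p=M(\theta)-M(w)$, we obtain (4). ∎

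We next implement these units by fronts of width of order $\alpha$. Comparison with a differential equation would introduce constants exponential in $1/\alpha$. We argue directly with the discrete path, so that no constant depends on $\alpha$.

**Lemma 2.** Let $S\subset\Theta$ be compact, $0<r\le1$ and $R_0\ge1$. There exist $R\ge R_0+2$, $D,A\ge1$, $\rho\in(0,1)$, and fields $\chi_\alpha(x,w,\sigma)$, for $0<\alpha\le\rho$ and $0\le\sigma<D$, such that:

(a) $|\chi_\alpha|\le A$, and $\chi_\alpha$ is $(A/\alpha)$-Lipschitz in $w$. For $|w|\ge R-2$ it is a nonpositive multiple of $w$. For $w\in S$ it has mean zero under $P_w$.

Moreover, let $\theta\in S$, $0<\Delta\le\rho\alpha$, $N=\lceil D/\Delta\rceil$ and $|v_0|\le R$. Suppose that

$$v_{k+1}=v_k+\Delta\,\mathrm E_\theta\chi_\alpha(x,v_k,k\Delta)+\varepsilon_k,\qquad \Big|\sum_{p\le k<q}\varepsilon_k\Big|\le\rho\{(q-p)\Delta+\alpha\}\tag{5}$$

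for $0\le k<N$ and $0\le p<q\le N$. Then:

(b) $|v_N-\theta|\le r$.

(c) If every $v_k$ lies in $S$ and within $\rho$ of $\theta$, then $\chi_\alpha(\cdot,v_k,k\Delta)\not\equiv0$ for at most $A\alpha/\Delta$ values of $k$.

*Proof.* Apply Lemma 1 with $\eta=r/8$. Choose $R_1\ge R_0$ with $S\subset\{|w|\le R_1\}$, and put $R=3R_1+6$. We shall choose a small $h$ and then a small $\rho\le h^3$. Constants in $O(\cdot)$ do not depend on $h,\rho,\alpha,\Delta$ or $\theta$.

*Construction.* Let $\omega$ be the $h^2$-periodic function that equals 1 within $\alpha$ of $h^2\mathbb Z$, vanishes at distance $2\alpha$ or more, and is linear in between. Call each component of its support a *tooth*.

For $0\le\sigma<R$, let $\chi_\alpha=-\min\{1,(|w|-R_1)_+\}\,w/|w|$. Then perform $J$ rounds, where $(1-h)^J(2R_1+2)\le r/2$. A round consists of $I+1$ moves, each of duration $h$, with fields

$$e_0(w)\qquad\text{and}\qquad e_i\,\omega\!\left(\frac{e_i'w}{|e_i|^2}-\sigma\right)g_i(x,w),\quad i=1,\dots,I.$$

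Multiply the fields in the rounds by a smooth cutoff equal to 1 for $|w|\le R-3$ and to 0 for $|w|\ge R-2$. This defines $D$ and gives (a). The bound on $|\chi_\alpha|$ does not depend on $h$.

The first field is Lipschitz, and its flow takes the ball of radius $R$ into the ball of radius $R_1+1$ in time $R$. For small $\rho$, Gronwall's inequality shows that the rounds begin with $|v|\le R_1+2$, hence with $|v-\theta|\le2R_1+2$.

During a round the path moves by $O(h)$. For small $h$, a round starting with $|v-\theta|\le2R_1+2$ therefore stays where the cutoff equals 1, and each $u_i$ changes by less than $\beta/2$ along it.

*One move.* Consider move $i\ge1$ of such a round, and put $z_k=e_i'v_k/|e_i|^2-k\Delta$. Then

$$z_{k+1}-z_k=\Delta\{\omega(z_k)u_i(v_k)-1\}+e_i'\varepsilon_k/|e_i|^2.$$

For small $\rho$, each step has size at most $\alpha/10$, and the last terms sum over $p\le k<q$ to at most $(\beta/10)\{(q-p)\Delta+\alpha\}$ in absolute value.

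It follows that $z$ cannot cross downward an interval of length $\alpha$ in which the expression in braces is at least $\beta/2$. Indeed, it enters by at most $\alpha/10$, and consecutive steps taken from inside lower it by at most $\beta\alpha/10$ in total. Likewise, it cannot cross upward such an interval in which that expression is at most $-\beta/2$.

Let $d=\Delta\sum\omega(z_k)u_i(v_k)$, summed over the move. The displacement of $v$ is $de_i+O(h^2)$, and

$$d=h+z_{\rm end}-z_{\rm start}+O(h^2).$$

The gaps between teeth cannot be crossed upward, so always $d\le h+O(h^2)$. There are three cases, according to the value of $u_i$ at the start of the round.

* If $u_i\ge1+\beta$, the tops of the teeth cannot be crossed downward. Hence $d=h+O(h^2)$.
* If $|u_i-1|<\beta$, every summand of $d$ is nonnegative. Hence $0\le d\le h+O(h^2)$.
* If $u_i\le1-\beta$, then $z_q-z_p\le-(\beta/3)(q-p)\Delta+\alpha$ for $p<q$. Two visits to one tooth are thus at most $15\alpha/(\beta\Delta)$ steps apart. The path meets $O(1/h)$ teeth, so it spends $O(\alpha/(h\Delta))$ steps in teeth. Hence $d=O(\alpha/h)=O(h^2)$.

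*Conclusion.* In every case $d=h\kappa_i+O(h^2)$ with $\kappa_i$ admissible. The move with field $e_0$ contributes $he_0(v)+O(h^2)$. By (4), for small $h$ a round takes $v$ to a point $v^+$ with

$$|v^+-\theta|\le(1-h)|v-\theta|+4\eta h.$$

This preserves the bound $2R_1+2$, and after $J$ rounds it gives (b).

Under the hypothesis of (c), the first field and $e_0$ vanish along the path. Also $u_i(v_k)=O(\rho)$, because $u_i(\theta)=0$. The third case therefore applies to all the remaining $IJ$ moves. Enlarging $A$ gives (c). ∎

## 4 Rare sweeps give efficient learning from every initial value

We call one run of $\chi_\alpha$ a *sweep*. Our rule adds a sweep to the natural gradient at each of the times $s_j=2^{2^j}$. The times $s_j<t\le s_{j+1}=s_j^2$ form *epoch* $j$.

A *level* consists of the following data:

* a compact set $S\subset\Theta$ and an accuracy $r\in(0,1]$;
* a smooth cutoff $\zeta:\mathbb R^n\to[0,1]$, equal to 1 on $S$ and compactly supported in $\Theta$;
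* the objects of Lemma 2, for an $R_0$ with $\operatorname{supp}\zeta\subset\{|w|<R_0\}$;
* a number $\lambda\ge D$ with $\mathrm E_\theta\sup_w|\zeta\varphi|\le\rho\lambda/2$ for $\theta\in S$.

Its *size* is a number $H\ge\max(R,A,\lambda,1/\rho)$ such that, for $\theta\in S$,

$$\mathrm E_\theta\exp(\sup_w|\zeta\varphi|/H)\le2,\qquad \mathrm E_\theta\sup_w|\nabla(\zeta\varphi)|^2\le H^2.$$

Such a number exists by (A2).

A *schedule* assigns to each epoch $j\ge j_0$ a level of size at most $j$, with $R$ nondecreasing in $j$, and a number $m_j$ satisfying

$$(\log s_j)^{3/2}\le m_j\le\rho s_j,\qquad W_j:=(2\lambda A)^3Am_j\le s_j.\tag{6}$$

In epoch $j$, put $\Delta=\lambda/s_j$, $\alpha=m_j/s_j$ and $N=\lceil D/\Delta\rceil\le s_j$. We take $j_0$ large enough that $\Delta\le\rho\alpha$ and $\Delta A\le1$. With $\Pi_t$ the projection onto the ball of radius $t$, the rule is

$$\psi_t(x,w)=\Pi_t[\zeta(w)\varphi(x,w)]+1\{t\le s_j+N\}\;t\Delta\,\chi_\alpha\big(x,w,(t-s_j-1)\Delta\big).\tag{7}$$

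Before epoch $j_0$ we put $\psi_t=0$.

The *standard schedule* uses a sequence of levels with $r\to0$ and $R\uparrow\infty$, whose sets $S$ eventually contain every compact subset of $\Theta$. It advances to the next level only when $j$ exceeds that level's size, and it uses $m_j=(\log s_j)^{3/2}$. Condition (6) holds for large $j_0$. This schedule depends only on the model.

**Theorem 1.** Assume (A1) and (A2), and use rule (7) with the standard schedule. For every $w_0\in\mathbb R^n$ and every compact $K\subset\Theta$,

$$\sup_{\theta\in K}\Big\|V_t-\frac1tG^{-1}(\theta)\Big\|=O\!\left(\frac{(\log t)^2}{t^2}\right).\tag{8}$$

For every teacher, $w_t\to\theta$ almost surely. The expected number of the first $t$ steps that are not exact natural gradient steps is $O((\log t)^2)$, uniformly on $K$. For large $t$ and all $v,w\in\mathbb R^n$,

$$\|\psi_t(\cdot,w)\|_K\le\log t,\qquad\|\psi_t(\cdot,w)-\psi_t(\cdot,v)\|_K\le\frac t{\log t}|w-v|.\tag{9}$$

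We prove two lemmas for a general schedule, since they will be used again in Section 5. Fix $K$ and $w_0$, and suppose that for all large $j$ the level satisfies

$$S\supset K',\qquad r\le r_K/8,\qquad R\ge|w_0|.\tag{10}$$

All estimates below are uniform in $\theta\in K$. Constants $C$ depend only on the model, $K$ and the order of a moment. The meaning of "large" may also depend on the schedule and $w_0$.

Put $y_t=t\delta_t$. Let $a_t=2\lambda A$ if the second term of (7), evaluated at $w_{t-1}$, is not identically zero in $x$. Otherwise let $a_t=0$. Then $a_t$ bounds that term and is determined by the past. Define

$$c_t=\mathrm E_\theta\big[a_t^3(1+|y_{t-1}|/\sqrt t)^3\big].$$

**Lemma 3.** For every $q\ge2$ and for large $t$ and $j$,

$$(\mathrm E_\theta|y_t|^q)^{1/q}\le C\sqrt t,\qquad P_\theta(|\delta_t|>r_K)\le t^{-q},\qquad\sum_{t\in\text{epoch }j}c_t\le CW_j.$$

*Proof.* Every step has length at most 2. By Lemma 2(a), a step from $|w|\ge R-2$ does not increase $|w|$. Thus $|w_t|\le R\le j$ in all late epochs. Events whose probability is smaller than every power of $1/s_j$ can consequently be ignored in all three assertions. We call them negligible.

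*The noise.* Let $\xi_t$ be $\psi_t(x_t,w_{t-1})$ minus its conditional mean. In epochs $j-2,j-1,j$, we have $\mathrm E[\exp(|\xi_t|/H')\mid\text{past}]\le2$ with $H'=j^{O(1)}$. By Bernstein's martingale inequality, a sum of $k$ such terms with deterministic weights in $[0,1]$ exceeds $y$ in norm with probability at most

$$2n\exp\{-c\min(y^2/(kH'^2),\,y/H')\},$$

where $c>0$ depends only on $n$.

In a sweep beginning at $s$, the sequence $v_k=w_{s+k}$ has the form (5). The mean of the first term of (7) contributes at most $\rho\Delta/2$ to each $\varepsilon_k$, and the rest of $\varepsilon_k$ is $\xi_t/t$ with $t=s+k+1$. So the inequality in (5) holds if every sum of $k$ consecutive terms $(s/t)\xi_t$ has norm at most $\rho(k+m)/2$, where $m=\alpha s$. This fails with probability at most $2ns^2\exp(-m/j^{O(1)})$, which is negligible by (6).

Let $t_0\le2s_{j-2}$ be the end of sweep $j-2$, and put

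$$M_k=\sum_{t_0<i\le k}\xi_i,\qquad Y_k=\max_{t_0\le i\le k}\frac{|M_i|}{i^{1/3}},\qquad Z_k=\max_{t_0\le i\le k}\frac{|y_i|}{i^{1/3}}.$$

Let $\Omega$ be the event that (5) holds in sweeps $j-2,j-1,j$ and that $|M_k|\le k^{2/3}$ for $t_0\le k\le s_{j+1}$. By the same inequality, its complement is negligible. On $\Omega$, Lemma 2(b) gives $|\delta_{t_0}|\le r_K/8$.

*The estimate stays near the teacher.* We have

$$y_t=y_{t-1}+U_t,\qquad U_t=\delta_{t-1}+\psi_t(x_t,w_{t-1}).$$

Suppose $|\delta_{t-1}|\le r_K$. The sweep term has mean zero under $P_{w_{t-1}}$, and this law is within $C|\delta_{t-1}|$ of $P_\theta$ in total variation. Also $\zeta(w_{t-1})=1$, and $\Pi_t$ changes the first two moments of $\varphi$ by at most $Ct^{-2}$. Hence

$$|\mathrm E[U_t\mid\text{past}]|\le(\tfrac14+Ca_t)|\delta_{t-1}|+Ct^{-2}.$$

Sum this bound, using $|\delta_i|\le Z_ii^{-2/3}$ and $\sum_{i<k}i^{-2/3}\le3k^{1/3}$. As long as $|\delta_i|\le r_K$ for $t_0\le i<k$, we get

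$$Z_k\le Z_{t_0}+Y_k+1+\tfrac34Z_k+C\sum_{t_0<i\le k}\frac{a_iZ_{i-1}}{i-1}.$$

Gronwall's inequality gives

$$Z_k\le4(Z_{t_0}+Y_k+1)\exp\Big(C\sum_{t_0<i\le k}\frac{a_i}{i-1}\Big).\tag{11}$$

We argue by induction on $k$, on the event $\Omega$, where $Y_k\le k^{1/3}$. For $k\le s_{j-1}$ the sum in (11) vanishes, so $|\delta_k|\le r_K/2+8k^{-1/3}\le r_K$. For $s_{j-1}\le k\le s_{j+1}$, the sum is at most $4j^2$ and $Z_{t_0}\le2k^{1/3}$, so

$$|\delta_k|\le16k^{-1/3}e^{Cj^2}\le\min(r_K,1/j).$$

Thus (11) holds up to $s_{j+1}$, and Lemma 2(c) applies to sweeps $j-1$ and $j$. The sums of $a_i^3$ over these sweeps are at most $W_{j-1}$ and $W_j$, respectively. Since $a_i$ is zero or at least 1, (6) now gives the better bounds

$$\sum_{t_0<i\le k}\frac{a_i}{i-1}\le2,\qquad\sum_{t_0<i\le k}a_i^2\le2k.\tag{12}$$

*Moments.* Multiply $\xi_k$ by the predictable indicator that $|\delta_{k-1}|\le r_K$ and that the second inequality of (12) holds. Nothing changes on $\Omega$. For the modified martingale, the Burkholder–Davis–Gundy inequality bounds the $L^q$ norm of the maximum up to time $k$ by $C\sqrt k$. Summing over dyadic blocks, the $L^q$ norm of $Y_t1_\Omega$ is at most $Ct^{1/6}$.

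For $t$ in epoch $j$, we also have $Z_{t_0}\le t_0^{2/3}\le2t^{1/6}$. By (11) and (12), the $L^q$ norm of $1_\Omega\max_{s_j\le k\le t}|y_k|$ is at most $C\sqrt t$. This proves the first assertion, and the second was obtained in the induction. For the third, take $t=2s_j$ and $q=3$, and use $\sum a_i^3\le W_j$ on $\Omega$. ∎

**Lemma 4.** Put $\ell_t=\log t+\sum_{s_j<t}W_j/\sqrt{s_j}$. Then

$$\|t^2V_t-tG^{-1}(\theta)\|\le C\sum_{s_j<t}W_j+O(\ell_t\log t).$$

*Proof.* Write $y=y_{t-1}$, $\delta=y/(t-1)$ and $U=U_t$. For large $t$ and $|\delta|\le r_K$, equations (2) and (3) and the preceding proof give

$$\mathrm E[U\mid\text{past}]=Q_\theta(\delta)+O(|\delta|^3+a_t|\delta|+t^{-2}),$$

$$\mathrm E[UU'\mid\text{past}]=G^{-1}+N_\theta(\delta)+O(|\delta|^2+a_t^2+t^{-2}),$$

$$\mathrm E[|U|^3\mid\text{past}]=O(1+a_t^3),$$

with constants depending only on the model and $K$. By Lemma 3, the event $|\delta|>r_K$ contributes less than any power of $1/t$ to the expectations below. The same lemma gives $\sum_{k\le t}c_k/\sqrt k=O(\ell_t)$.

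For the first moment, $|\mathrm EU|\le C(1/t+c_t/\sqrt t)$. Hence $\mathrm Ey_t=O(\ell_t)$.

For the third moment, expand $(y+U)^{\otimes3}$. The terms containing one, two and three factors $U$ have expectations

$$O(1+c_t\sqrt t),\qquad O(|\mathrm Ey|+1+c_t\sqrt t),\qquad O(1+c_t),$$

respectively. Since $\sum_{k\le t}c_k\sqrt k\le t\sum_{k\le t}c_k/\sqrt k$, summation gives $\mathrm Ey_t^{\otimes3}=O(t\ell_t)$.

These two bounds show that $\mathrm EN_\theta(\delta)$ and $\mathrm E[yQ_\theta(\delta)']$ are $O(\ell_t/t)$. Moreover, $\mathrm E[|y||\delta|^3+|\delta|^2]=O(1/t)$ and $\mathrm E[a_t|y||\delta|+a_t^2]\le Cc_t$. Therefore

$$\|\mathrm E[y_ty_t']-\mathrm E[yy']-G^{-1}\|\le Cc_t+O(\ell_t/t).$$

Sum over $t$ and apply Lemma 3. ∎

*Proof of Theorem 1.* The standard schedule satisfies (10) for every $K$ and $w_0$. For large $j$,

$$W_j\le8j^7(\log s_j)^{3/2}\le(\log s_j)^2.$$

Since $\log s_j$ doubles with $j$, we get $\sum_{s_j<t}W_j=O((\log t)^2)$ and $\ell_t=O(\log t)$. Lemma 4 gives (8). Lemma 3 gives $\sum_t\mathrm E|\delta_t|^4<\infty$, and hence almost sure convergence.

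A late step can differ from the natural gradient step only if $a_t\ne0$, or $|\delta_{t-1}|>r_K$, or $|\delta_{t-1}|\le r_K$ and $|\varphi|>t$. The first event has probability at most $c_t$, and the other two have summable probabilities. This bounds the expected number of altered steps.

Finally, in a late epoch $j$, the size and slope of $\psi_t$ are at most $j^{O(1)}$ and $j^{O(1)}s_j/(\log s_j)^{3/2}$. These bounds imply (9). ∎

## 5 Limiting the slope of the learning rule

The fronts in Theorem 1 become very steep. We now determine what is lost when this is not allowed. Fix a compact $K\subset\Theta$ and an initial value $w_0$. Let $\mathcal R(B,\Lambda,\gamma)$ be the class of all rules (1) such that, for every $t,v,w$,

$$\|\psi_t(\cdot,w)\|_K\le B,\qquad\|\psi_t(\cdot,w)-\psi_t(\cdot,v)\|_K\le\Lambda_t|w-v|,\qquad\Lambda_t=\Lambda t^\gamma.$$

These rules need not be gradients of any loss. Their worst-case excess risk is

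$$X_t=\sup_{\theta\in K}\operatorname{tr}\{tV_t-G^{-1}(\theta)\}.$$

A *trap* consists of a compact set $T$ in the interior of $K$ and a teacher $\theta^\circ\in K\setminus T$ such that $L(w)=\mathrm E_{\theta^\circ}l(x;w)$ satisfies $\min_TL<\min_{\partial T}L$. Any strict local minimum of $L$ in the interior of $K$, other than $\theta^\circ$, gives a trap.

**Theorem 2.** Assume (A1) and (A2).

(a) There are $B_0,\Lambda_0,C$ such that, for all $B\ge B_0$, $\Lambda\ge\Lambda_0$ and $0\le\gamma<1$, some rule in $\mathcal R(B,\Lambda,\gamma)$ satisfies

$$\limsup_{t\to\infty}\ \Lambda_t\sup_{\theta\in K}\|tV_t-G^{-1}(\theta)\|\le C.$$

(b) Suppose there is a trap. For each $B$ there is $c_*>0$ such that, for all $\Lambda\ge1$ and $0\le\gamma<1/3$, every rule in $\mathcal R(B,\Lambda,\gamma)$ satisfies

$$\limsup_{t\to\infty}\ \Lambda_tX_t\ge c_*.$$

The bounds match for $\gamma<1/3$. We make no claim of optimality for larger $\gamma$.

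*Proof of (a).* Use one fixed level satisfying (10), and take $m_j=4\lambda As_j^{1-\gamma}/\Lambda$. Condition (6) holds when $\Lambda_0$, and then $j_0$, are large. The size of $\psi_t$ is bounded independently of $\Lambda$, and its slope is at most $H+2\lambda As_j/m_j\le\Lambda_t$. We have $\sum_{s_j<t}W_j\le(C+o(1))t/\Lambda_t$ and $\ell_t\log t=o(t^{1-\gamma})$. Lemma 4 completes the proof. ∎

For (b), we use the integration by parts behind the van Trees inequality (Gill and Levit [1995]). Put $\Gamma_t=t\delta_t-\sum_{k\le t}\varphi(x_k,\theta)$.

**Lemma 5.** Let $w_t$ be any estimator, on-line or batch, with second moments bounded on $K$. Every ball of radius $h\le1$ in $K$ contains a teacher $\theta$ with

$$t^{-1}\mathrm E_\theta|\Gamma_t|^2\le2X_t+\frac C{th^2}.$$

*Proof.* Let $b(\theta)=\mathrm E_\theta\delta_t$, with Jacobian $\nabla b$. Differentiation gives $\mathrm E_\theta[\delta_t\sum_k\varphi(x_k,\theta)']=(I+\nabla b)G^{-1}$. Hence

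$$t|b|^2\le t^{-1}\mathrm E_\theta|\Gamma_t|^2=\operatorname{tr}(tV_t-G^{-1})-2\operatorname{tr}(\nabla b\,G^{-1}).$$

Take a smooth probability density $\pi$, compactly supported in the open ball, with $\int|\nabla\pi|^2/\pi\le C/h^2$. Let $\mathcal J$ be the $\pi$-average of $t^{-1}\mathrm E_\theta|\Gamma_t|^2$. Integration by parts and the Cauchy–Schwarz inequality give

$$\mathcal J\le X_t+Ch^{-1}(\mathcal J/t)^{1/2}\le X_t+\tfrac12\mathcal J+C'/(th^2).\qquad∎$$

In particular, if $K$ has nonempty interior, every estimator has $X_t\ge-O(1/t)$. This is the comparison with batch learning stated in the introduction.

*Proof of Theorem 2(b).* Let $c\in(0,1/2)$ be small, and suppose that $X_t\le c^3/\Lambda_t$ for all large $t$. We derive a contradiction, so that $c_*=c^3$ works. Constants in $O(\cdot)$ depend only on the model, $K$, the trap and $B$. The same holds for quantities $o_c(1)$, which tend to zero with $c$.

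*Step 1: a short window.* For large $s$, put $h=c/\Lambda_{2s}$, $m=\lfloor hs\rfloor$ and $t=s+m$. Fix a teacher $\theta\in K$, and condition on the first $s$ examples, with $w_s=w$. Sums in this step run over $s<k\le t$. Define

$$F_k(v)=\mathrm E_\theta\psi_k(x,v),\qquad\bar\psi_s=\frac1m\sum\psi_k.$$

In this window, $w_k$ stays within $Bh$ of $w$ in $L^2$. So $\psi_k(x_k,w_{k-1})$ is within $cB$ of $\psi_k(x_k,w)$ in $L^2$, and

$$\mathrm E[w_t-w]=\frac ms\{\mathrm E_\theta\bar\psi_s(x,w)+O(c)\}.\tag{13}$$

Let $\tilde w_s=w$ and $\tilde w_k=\tilde w_{k-1}+F_k(\tilde w_{k-1})/k$. Each $F_k$ is $(c/h)$-Lipschitz, and $\sum1/k\le h$. The largest $L^2$ distance $d$ between $w_k$ and $\tilde w_k$ therefore satisfies $d\le B\sqrt m/s+cd$. Thus

$$d\le2B\sqrt m/s.\tag{14}$$

The differences $F_k(w_{k-1})-F_k(\tilde w_{k-1})$ contribute at most $tcd=O(c\sqrt m)$ to $t(w_t-\tilde w_t)$ in $L^2$. In the martingale part, replacing $t/k$ by 1 and $w_{k-1}$ by $w$ also costs $O(c\sqrt m)$. Consequently

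$$t(w_t-\tilde w_t)=\sum\{\psi_k(x_k,w)-F_k(w)\}+O(c\sqrt m)\quad\text{in }L^2.\tag{15}$$

*Step 2: every late window imitates the natural gradient.* Let $v\in T$. For small $c$, the ball of radius $h$ about $v$ lies in $K$. Since $\gamma<1/3$, we have $1/(th^2)=o(1/\Lambda_t)$. For large $s$, Lemma 5 gives a teacher $\theta$ in this ball with $\mathrm E_\theta|\Gamma_t|^2=O(c^2m)$. By the assumed bound on $X_t$, the $L^2$ norms of $\delta_s$ and $\delta_t$ are $O(s^{-1/2})=o(ch)$.

By Markov's inequality, there is an outcome of the first $s$ examples for which, conditionally,

$$\mathrm E|\Gamma_t|^2=O(c^2m),\qquad|w-\theta|\le h,\qquad|\mathrm E[w_t-w]|\le cm/s.$$

By (15), the first bound shows that the total variances of the independent vectors $\psi_k(x_k,w)-\varphi(x_k,\theta)$ sum to $O(c^2m)$. By convexity,

$$f=\bar\psi_s(\cdot,w)-\varphi(\cdot,\theta)$$

has total variance $O(c^2)$ under $P_\theta$. By (13), its mean is $O(c)$. Hence $P_\theta(|f|>\sqrt c)=O(c)$.

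The laws $P_\theta$, $\theta\in K$, are equivalent and form a compact set in total variation. So $P_{\theta^\circ}$ is absolutely continuous with respect to them uniformly, and $P_{\theta^\circ}(|f|>\sqrt c)=o_c(1)$. Since $\|f\|_K=O(1)$, it follows that $\mathrm E_{\theta^\circ}|f|=o_c(1)$. Replacing $w$ and $\theta$ by $v$ in $f$ changes its mean by $O(c)$. Thus, for all large $s$,

$$\sup_{v\in T}\big|\mathrm E_{\theta^\circ}\bar\psi_s(x,v)+G^{-1}(v)\nabla L(v)\big|=o_c(1).\tag{16}$$

*Step 3: the trap retains the estimate.* This is a lock-in argument of the usual kind (Benaïm [1999]). By Sard's theorem and compactness, there are numbers

$$\min_TL<L_1<L_2<\min_{\partial T}L$$

such that $\nabla L\ne0$ on $T\cap\{L_1\le L\le L_2\}$. The set $T_0=T\cap\{L\le L_2\}$ is compact and lies in the interior of $T$.

Let the teacher be $\theta^\circ$, and suppose a window starts at $w\in T_0$. By (13), (14), (16) and Chebyshev's inequality,

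$$w_t-w=\frac ms\{-G^{-1}\nabla L(w)+o_c(1)\},$$

except with conditional probability at most $4B^2/(c^2m)$. This displacement is $O(c)$, and it changes $L$ by $(m/s)\{-\nabla L'G^{-1}\nabla L+o_c(1)\}$. For small $c$, it stays in $T$, decreases $L$ if $L(w)\ge L_1$, and leaves $L$ below $L_2$ otherwise. Hence $w_t\in T_0$.

Now take consecutive windows from time $s$ onward. A window starting at time $k$ has length of order $k^{1-\gamma}$. The sum of the reciprocal lengths is therefore at most a fixed multiple of $\sum_{k\ge s}k^{2\gamma-2}$, which tends to zero as $s\to\infty$. For large $s$, given $w_s\in T_0$, all these windows end in $T_0$ with probability at least $1/2$.

A minimizer of $L$ on $T$ is an interior point of $T_0$. When it is the teacher, the assumed bound on $X_s$ implies that $w_s\in T_0$ with positive probability for large $s$. Positivity of the densities gives the same conclusion under $\theta^\circ$. With positive probability, then, the estimate lies in $T$ at the ends of all subsequent windows. Since $\theta^\circ\notin T$, $X_t$ grows linearly along these times, a contradiction. ∎

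## 6 Multilayer perceptrons

Let an example be a pair $x=(u,z)$, where $u$ is a nondegenerate Gaussian input and $z$ is $f(u,w)$ plus independent $N(0,1)$ noise. Consider

$$f(u,w)=v_0+\sum_{i=1}^kv_i\tanh(a_i'u+b_i).$$

To remove the sign and permutation symmetries, let $\Theta$ be the open set on which all $v_i\ne0$ and $0<a_{11}<\dots<a_{k1}$. Almost every network has a representative in $\Theta$. This set is disconnected, which our results allow.

The networks in $\Theta$ are irreducible. An irreducible network is determined by its input-output map up to those symmetries (Sussmann [1992]), and its Fisher matrix is positive definite for a positive continuous input density (Fukumizu [1996]). Thus (A1) holds.

On compact parameter sets, $f$ is bounded, its first derivatives are $O(1+|u|)$, and its higher derivatives grow polynomially in $u$. The score is therefore bounded by a product of two sub-Gaussian variables, and (A2) holds. Theorem 1 gives (8) for these perceptrons from arbitrary initial weights.

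Traps already occur with one adjustable threshold shared by four hidden units. Put

$$b(u)=\tanh(u+1)-\tanh(u-1),\qquad F(u)=b(u)+b(u-d),\qquad f(u,w)=F(u-w),$$

with $u\sim N(0,\tau^2)$ and $\Theta=\mathbb R$. Since $F$ is nonzero and vanishes at infinity, (A1) holds, and (A2) holds as above. For the teacher $\theta^\circ=0$,

$$\sqrt{2\pi}\,\tau\{L(w)-L(0)\}\longrightarrow\Psi(0)-\Psi(w)\quad(\tau\to\infty),\qquad\Psi(w)=\int F(u)F(u-w)\,du.$$

As $d\to\infty$, we have $\Psi(d)\to\int b^2>0$, while $\Psi(d/2)$ and $\Psi(3d/2)$ tend to zero. So $T=[d/2,3d/2]$ is a trap in $K=[-2d,2d]$ when $d$, and then $\tau$, are large.

For this network, Theorem 2 shows that no rule of bounded size and slope is Fisher efficient uniformly on $K$. This includes the natural gradient, smoothly cut off outside $K$. Rule (7) alters $O((\log t)^2)$ of the first $t$ steps on average and attains the Cramér–Rao bound within $O((\log t)^2/t^2)$.
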